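# Short-range glasses coupled to several heat baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lattice systems with translation-invariant, finite-range interactions, in which Ising spins and several families of continuous, harmonically confined couplings evolve on different time scales, each with its own heat bath. We prove that in the adiabatic limit the state, averaged over space and time, minimizes the generalized free energy $U-\sum_iT_iS_i$ per site. This holds in every dimension, at all positive temperatures, and however slowly the time scales separate as the volume grows. No mixing condition is assumed. In the stationary regime, the response to a force acting on a slow variable obeys the fluctuation-dissipation relation at the temperature of that variable.

For the Edwards-Anderson model with spins at temperature $T$ and couplings at temperature $T_J$, we prove spin-glass order in all dimensions $d\ge2$ when both temperatures are low. In this phase, and at all temperatures if $n=T/T_J>1$, boundary conditions cannot appreciably change a positive fraction of the nearest-neighbour correlations. The order averages out over times much longer than the time scale of the couplings.

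## I. Introduction

The Edwards-Anderson model treats the exchange couplings of a random magnet as frozen. If instead they move slowly under a second heat bath, one obtains a non-equilibrium system with a simple formal theory. Coolen, Penney and Sherrington [2], and Dotsenko, Franz and Mézard [3], observed that the couplings then acquire the weight $Z(J)^n$. Here $Z$ is the partition sum of the spins and $n=T/T_J$.

Allahverdyan, Nieuwenhuizen and Saakian [1] developed this observation into a thermodynamics with free energy $U-TS_\sigma-T_JS_J$, and extended it to any number of time scales. For the spherical $p$-spin model they also derived a fluctuation-dissipation relation (FDR) at temperature $T_J$. They argued that neither result depends on the details of the model. Related ideas underlie the effective temperatures of glasses [4,5] and the theory of multibaths [6,7].

The derivation by adiabatic elimination assumes that the spins reach equilibrium before the couplings move. In a glass, however, the equilibration time diverges with the volume, while the time scale of the couplings does not. The derivation therefore takes the limits in the wrong order. This matters: in the mean-field model of [1], statics and dynamics disagree for $n<1$ and $p>2$. It was suggested there that the discrepancy is smoothed out in finite dimensions. Contucci, Kurchan and Mingione [6] identified the commutation of the two limits as a hypothesis needed to study the finite-dimensional spin glass with a multibath.

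The closest rigorous result known to us is due to Alberici, Macris and Mingione [8]. They prove convergence to the two-temperature measure for finitely many Langevin variables, assuming logarithmic Sobolev inequalities. Such inequalities cannot be expected to hold uniformly in the volume in an ordered or glassy phase. For a single temperature, the free-energy method of Holley [9,10] needs no mixing assumption, but it relies on detailed balance.

Here we derive the multi-temperature thermodynamics and the FDR for finite-range systems, with no relation between the volume and the time scales. There are two obstacles. The dynamics has no detailed balance. Also, when the spins have many Gibbs states, the averaged force on a coupling need not be a quasilocal function of the other couplings, and it may depend on their history. What survives is an inequality: up to surface terms, any such force is a subgradient of minus the free energy of the faster variables. We show that this inequality excludes all steady currents on the slow scale.

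Section II defines the model, and section III proves the variational principle. Section IV applies it to the Edwards-Anderson model. Section V treats the FDR and the dependence on the observation time, and section VI summarizes the results. Two technical parts of the proofs are placed in the appendices.

## II. The finite-range model and its heat baths

Each site $x\in\mathbb Z^d$ carries a spin $X^0_x=\sigma_x=\pm1$ and real vectors $X^1_x,\dots,X^k_x$. It may also carry a frozen real vector $X^{k+1}_x$, which represents quenched disorder. We call the upper index the *level*, and write $X^{\ge i}$ for all variables of level at least $i$. A function is *local* if it depends on finitely many sites. A field $(f_x)$ is *covariant* if $f_x$ is the translate of $f_0$ by $x$.

The Hamiltonian is

$$H=H_{\rm int}+\sum_{i=1}^k\frac{v_i}{2}\sum_x|X^i_x|^2,\qquad v_i>0. \tag{2.1}$$

Throughout the paper, $H_{\rm int}$ is the sum of all translates of finitely many local functions. These are $C^2$ in their real arguments, with bounded first and second derivatives. This includes $J_{xy}\sigma_x\sigma_y$, multi-spin terms and random fields.

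Level $i\le k$ has temperature $T_i>0$ and time scale $\tau_i$, with $\tau_0=1$. The temperatures may be in any order. On a torus of side $L$, the spin at $x$ flips at the heat-bath rate

$$r_x=\left(1+e^{[H(\sigma^x)-H(\sigma)]/T_0}\right)^{-1}, \tag{2.2}$$

where $\sigma^x$ is the flipped configuration. The other moving variables obey

$$dX^i_x=-\tau_i^{-1}\nabla^i_xH\,dt+\sqrt{2T_i/\tau_i}\;dW^i_x \tag{2.3}$$

with independent Brownian motions. The generator is $\sum_i\tau_i^{-1}\mathcal L_i$, where

$$\mathcal L_0f=\sum_xr_x[f(\sigma^x)-f(\sigma)],\qquad \mathcal L_if=\sum_x\left(T_i\nabla^i_x\cdot\nabla^i_xf-\nabla^i_xH\cdot\nabla^i_xf\right). \tag{2.4}$$

By the *adiabatic limit* we mean any sequence along which

$$L\to\infty,\qquad \tau_i/\tau_{i-1}\to\infty\quad(1\le i\le k). \tag{2.5}$$

In particular, the volume may grow arbitrarily faster than the time scales.

A translation-invariant law $P$ on $\mathbb Z^d$, with finite second moments, is an *adiabatic steady state* if for each $0\le i\le k$

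$$\mathbb E\,\mathcal L_if=0\quad\text{for all local test functions } f \text{ of } X^{\ge i}. \tag{2.6}$$

Test functions are $C^2$ and compactly supported in their real arguments.

**Lemma 1.** *Start the dynamics from any laws with bounded second moments per site. Observe the configuration at a uniformly chosen time in $[0,t]$, from a uniformly chosen origin. In the limit (2.5) the resulting laws have subsequential local limits. If $t/\tau_i\to\infty$, every limit satisfies (2.6) at level $i$. In particular, if $t/\tau_k\to\infty$, every limit is an adiabatic steady state.*

*The same holds if we append to the frozen level uniformly bounded labels, one per site, which do not enter $H$ and are arbitrary functionals of the whole trajectory.*

*Proof.* By (2.3), each real variable is the sum of its damped initial value, an Ornstein-Uhlenbeck process and a bounded term. Second moments therefore stay bounded, which gives tightness.

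For a test function $f$ of $X^{\ge i}$,

$$f(t)-f(0)=\sum_{j\ge i}\tau_j^{-1}\int_0^t\mathcal L_jf\,ds+M_t,\qquad \mathbb EM_t^2\le Ct/\tau_i .$$

Multiply by $\tau_i\psi/t$, where $\psi$ is a bounded continuous local function of the labels. Take expectations and average over translations. All terms tend to zero except the one containing $\psi\mathcal L_if$, which is a bounded continuous function. Finite sums of products $f\psi$ approximate any test function in $C^2$. ∎

## III. Multi-temperature adiabatic thermodynamics: general structure

### A. The variational principle

Let $\Lambda$ be a cube of side $\ell$ and volume $N=\ell^d$. Let $H_\Lambda$ contain the terms of $H$ whose variables lie in $\Lambda$. Vectors are restricted to $\Lambda$ when the context requires it, and $|\cdot|$ is the Euclidean norm. The notation $o(N)$ refers to $\ell\to\infty$, and constants $C$ do not depend on $\ell$. We write $D$ for relative entropy, and we shall use the entropy inequality

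$$\mathbb E_Qf\le D(Q\|\pi)+\ln\mathbb E_\pi e^f. \tag{3.1}$$

Adiabatic elimination predicts the free energies and conditional distributions

$$\Phi_0=H_\Lambda,\qquad \Phi_{i+1}=-T_i\ln\int e^{-\Phi_i/T_i}\,dX^i_\Lambda,\qquad \pi_i=e^{(\Phi_{i+1}-\Phi_i)/T_i}, \tag{3.2}$$

with a sum in place of the integral for $i=0$. For $1\le i\le k$, the derivative of $\Phi_i$ in a coordinate $u$ of level $i$ is an average of $\partial_uH_\Lambda$. It therefore equals $v_iu+O(1)$.

Fix a value $z$ of $X^{\ge i}_\Lambda$, and let $Q$ be a law of the faster variables in $\Lambda$ with finite second moments. Let $Q_j$ be its conditional law of level $j$ given the slower levels, and $S_j$ the mean entropy of $Q_j$. Summing the definitions of relative entropy gives

$$\mathbb E_QH_\Lambda-\sum_{j<i}T_jS_j=\Phi_i(z)+\sum_{j<i}T_j\,\mathbb E_QD(Q_j\|\pi_j). \tag{3.3}$$

When $Q=P(\,\cdot\mid X^{\ge i}_\Lambda=z)$, denote the last sum by $\Delta_i(z)\ge0$. It is the excess free energy of the faster levels.

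We can use the same $Q$ as a trial state for another Hamiltonian $H'$ of these levels, with free energy $\Phi'_i$. This gives

$$\Phi_i'\le\Phi_i(z)+\mathbb E_Q[H'-H_\Lambda(\cdot,z)]+\Delta_i(z). \tag{3.4}$$

**Theorem 1.** *Let $P$ be translation invariant, with finite second moments.*

*(a) Let $1\le i\le k+1$. If (2.6) holds at all levels below $i$, then for every cube and $P$-almost every $z$,*

$$\Delta_i(z)\le C\,\ell^{-2^{-i}}(N+|z|^2), \tag{3.5}$$

*where $C$ depends only on $d$, $H$ and the temperatures.*

*(b) Put $U=\mathbb EH_\Lambda$, and let $S_i$ be the conditional entropy of $X^i_\Lambda$ given $X^{\ge i+1}_\Lambda$. Then $P$ is an adiabatic steady state if and only if*

$$U-\sum_{i=0}^kT_iS_i=\mathbb E\,\Phi_{k+1}+o(N). \tag{3.6}$$

By (3.3), the left side of (3.6) is never smaller than $\mathbb E\Phi_{k+1}$. Thus, for a given law of the frozen variables, the adiabatic steady states are exactly the minimizers of the generalized free energy per site.

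The "only if" part of (b) follows from (a). Appendix A proves the "if" part and the case $i=1$ of (a). We now carry out the induction from $i$ to $i+1$.

### B. Absence of slow currents

Write $X=X^i$, $V=X^{\ge i+1}$, $T=T_i$, $\Phi=\Phi_i$ and $\delta=\ell^{-2^{-i}}$. Define the mean forces

$$b_x=-\mathbb E[\nabla^i_xH\mid X,V],\qquad b^\Lambda=\mathbb E[b\mid X_\Lambda,V_\Lambda].$$

Apply (3.4) at $z=(u,y)$ with $H'=H_\Lambda(\cdot,u',y)$. The Hessian of $H_\Lambda$ has bounded operator norm. Also, $\nabla H-\nabla H_\Lambda$ has bounded components and is supported near the boundary. The induction hypothesis (3.5) therefore gives, for almost every $(u,y)$ and all $u'$,

$$\Phi(u',y)\le\Phi(u,y)-b^\Lambda(u,y)\cdot(u'-u)+C|u'-u|^2+C\delta(N+|u|^2+|y|^2). \tag{3.7}$$

This is the subgradient inequality mentioned in the introduction. It uses (2.6) only at the levels below $i$.

We need two known results about finite-dimensional measures.

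* *Regularity* (Bogachev and Röckner [11]). Let $\rho$ be a probability measure and $b\in L^2(\rho)$. Suppose that $\int(T\nabla^2f+b\cdot\nabla f)\,d\rho=0$ for all $f\in C_c^\infty$. Then $\rho$ has a density in $W^{1,1}$, and $T\nabla\rho/\rho$ is the orthogonal projection of $b$ onto the $L^2(\rho)$-closure of the gradients $\nabla f$.
* *Superposition* ([12], Theorem 8.2.1). Let $w\in L^2(\rho)$ satisfy $\int w\cdot\nabla f\,d\rho=0$ for all $f\in C_c^\infty$. Then there is a random absolutely continuous solution of $\dot u=w(u)$ on $[0,1]$ whose law at every time is $\rho$.

By (2.6) at level $i$, the first result applies to the conditional law $\rho(\cdot\mid y)$ of $X_\Lambda$ given $V_\Lambda=y$, for almost every $y$. Put

$$\xi^\Lambda=\nabla\rho/\rho,\qquad w^\Lambda=b^\Lambda-T\xi^\Lambda .$$

The field $w^\Lambda$ is the velocity of the probability current. It is orthogonal to gradients. Moreover $\mathbb E\,\xi^\Lambda\cdot w^\Lambda=0$ and $\mathbb E|\xi^\Lambda|^2\le CN$.

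Integration by parts gives $\mathbb E\nabla_xf=-\mathbb Ef\xi^\Lambda_x$ for test functions of $(X_\Lambda,V_\Lambda)$. Hence $\xi_x^\Lambda$ is a martingale in $\Lambda$, and its norm increases with $\Lambda$. By translation invariance and the bound $CN$, it is bounded in $L^2$. Its limit $\xi_x$ is covariant.

Set $w=b-T\xi$. Then $w^\Lambda=\mathbb E[w\mid X_\Lambda,V_\Lambda]$. In the norm $\|f\|^2=N^{-1}\mathbb E|f|^2$, the differences $\xi^\Lambda-\xi$, $b^\Lambda-b$ and $w^\Lambda-w$ tend to zero. Consequently

$$\mathbb E\,\xi_0\cdot w_0=0. \tag{3.8}$$

Now apply superposition to the law of $(X_\Lambda,V_\Lambda)$ with velocity $(w^\Lambda,0)$. We obtain paths $(u(s),y)$ with constant marginal law, and $\|u(s)-u(0)\|\le Cs$.

Given $\alpha>0$, choose a covariant, local, bounded Lipschitz field $\hat w$ within $\alpha$ of $w$ in $L^2$. Set $\hat w_x=0$ when it depends on sites outside $\Lambda$. By locality, the Lipschitz constant of $\hat w$ does not depend on $\ell$. Since the marginal law is constant, comparison with $\hat w$ gives

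$$\|u(s)-u(0)-s\,w^\Lambda(u(0),y)\|\le s\,[2\alpha+C_\alpha s+o(1)].$$

Insert $u=u(0)$ and $u'=u(s)$ in (3.7) and take expectations. The two free energies cancel. Divide by $Ns$, and let $\ell\to\infty$, $s\to0$ and $\alpha\to0$, in this order. The result is

$$\mathbb E\,b_0\cdot w_0\le0. \tag{3.9}$$

Together with (3.8), this gives $\mathbb E|w_0|^2\le0$. The current thus vanishes exactly in every cube:

$$T\nabla\rho(u\mid y)=b^\Lambda(u,y)\,\rho(u\mid y). \tag{3.10}$$

### C. The stationary distribution

Each component of $b^\Lambda$ is $-v_iu+O(1)$. By (3.10), the gradient of $\ln(\rho+\alpha)$ is locally bounded, uniformly in $\alpha>0$. Hence $\rho$ is positive, and $g=-T\ln\rho$ is locally Lipschitz with $\nabla g=-b^\Lambda$. In particular, (3.7) holds for Lebesgue-almost every $u$, including very improbable configurations.

Fix $y$ and put

$$u_t=u+t(u'-u),\qquad R=N+|u|^2+|u'|^2+|y|^2 .$$

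By Fubini's theorem, for almost every pair $(u,u')$ and almost every $t\in[0,1]$, inequality (3.7) gives

$$\Phi(u_{t+\alpha})-\Phi(u_t)\le\alpha\,\frac{d}{dt}g(u_t)+C(\alpha^2+\delta)R,\qquad 0<\alpha\le1 .$$

Integrate over $t$ and divide by $\alpha$. Since $|\nabla\Phi(u)|\le C(\sqrt N+|u|)$, the left side becomes $\Phi(u')-\Phi(u)+O(\alpha R)$. The choice $\alpha=\sqrt\delta$ yields

$$(\Phi-g)(u')-(\Phi-g)(u)\le C\sqrt\delta\,R. \tag{3.11}$$

Average $u'$ over $\rho$ and $u$ over $\pi_i$. Both densities have logarithmic derivatives $-v_iu/T+O(1)$ in each coordinate, so both have second moment at most $CN$. We obtain

$$T\,[D(\rho\|\pi_i)+D(\pi_i\|\rho)]\le C\sqrt\delta\,(N+|y|^2).$$

Since $\Delta_{i+1}(y)=\mathbb E[\Delta_i\mid y]+TD(\rho\|\pi_i)$, this proves (3.5) for $i+1$. ∎

The differential relations of [1] now follow. Suppose there are no frozen variables, and let $H$ contain a magnetic field $h$. The entropies per site $s_i$ of a steady state exist by subadditivity, so (3.6) gives a limit $f=\lim\Phi_{k+1}/N$. By (3.3), $f$ is a minimum of affine functions of $(T_0,\dots,T_k,h)$, and by (3.6) every steady state attains this minimum. Thus $f$ is concave, and wherever it is differentiable,

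$$df=-\sum_is_i\,dT_i-M\,dh, \tag{3.12}$$

where $M$ is the magnetization per site.

## IV. Adiabatic statics of the Edwards-Anderson model

Take $k=1$, $T_0=T=1/\beta$, $T_1=T_J$ and $\tau_1=\tau_J$. For a nearest-neighbour edge $e=\{x,y\}$ put $\phi_e=\sigma_x\sigma_y$. With the normalization $v=T_J$ of [1],

$$H=-\sum_eJ_e\phi_e+\frac{T_J}{2}\sum_eJ_e^2. \tag{4.1}$$

Let $P$ be any adiabatic steady state. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid J]$ and $\bar m_e=\langle\phi_e\rangle$.

Let $\mathcal E$ be the set of edges inside $\Lambda$, and let $\nu$ be the law of their couplings under $P$. On these couplings $\pi_1\propto\gamma_1(J)Z(J)^n$, where $n=T/T_J$ and $\gamma_s$ is the product Gaussian density of variance $s$. Theorem 1 and (3.10) give

$$D(\nu\|\pi_1)=o(N),\qquad \mathbb E\,\partial_ef=\mathbb E\,f\,(J_e-n\beta\bar m_e). \tag{4.2}$$

The second identity holds for local $C^1$ functions $f(J)$ with bounded gradient.

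A boundary condition $\eta$ fixes the spins on the faces of $\Lambda$. Let $Z_\eta$ be the restricted partition sum, so that $Z=\sum_\eta Z_\eta$. Let $m^\eta=(m^\eta_e)_{e\in\mathcal E}$ be the corresponding Gibbs average of $\phi$. Changing $\eta$ changes only boundary terms, and hence

$$\mathbb E\max_\eta\ln(Z/Z_\eta)=o(N). \tag{4.3}$$

**Theorem 2.** *Put $\varepsilon=\exp[-1/(2\max(T,T_J)^2)]$. There are positive constants $\varepsilon_d$ and $C_d$, depending only on $d$, such that every adiabatic steady state of (4.1) has the following properties.*

*(a) If $d\ge2$ and $\varepsilon\le\varepsilon_d$, then $\mathbb E\langle\sigma_x\sigma_y\rangle^2\ge1-C_d\varepsilon>0$ for all $x,y$.*

*(b) Under the conditions of (a), and also for all $d$ and all temperatures with $n>1$,*

$$\mathbb E\max_{\eta,\eta'}|m^\eta-m^{\eta'}|^2=o(N). \tag{4.4}$$

The boundary conditions in (4.4) may depend on the couplings. Thus (4.4) excludes Gibbs states whose edge correlations differ on a positive density of edges, the incongruent states of Huse and Fisher [13]. In this sense the link overlap is replica symmetric.

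For $n=1$, the measure $\pi_1\pi_0$ is gauge equivalent to the model on the Nishimori line [14], where low-temperature order is classical. For integer $n$ it is a replica magnet [15]. Theorem 2 covers real $n$, and it concerns the states actually reached by the dynamics.

### A. The spin-glass phase

We use a Peierls argument for two replicas $\sigma,\sigma'$. Call an edge *broken* if $\phi_e\ne\phi'_e$. A *contour* is a connected component of broken edges, where two edges are adjacent if they share a plaquette.

Each plaquette has an even number of broken edges, and they all belong to one contour. Therefore any union $\Gamma$ of contours in $\Lambda$ is a cut, that is, the edge boundary of a set of sites.

First sample $J$ from $\pi_1$ and the two replicas independently from $\pi_0$. Fix a cut $\Gamma$, and let $\mu$ be the law of $\phi_\Gamma$ under $\pi_0$. Flipping one side of the cut gives $\mu(-s)=\mu(s)e^{-2\beta J_\Gamma\cdot s}$. Hence

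$$\mu(-s)\le\min(1,e^{-2\beta J_\Gamma\cdot s})\le e^{-\beta J_\Gamma\cdot s}.$$

Given $J$, the probability that all of $\Gamma$ is broken is therefore

$$\sum_s\mu(s)\mu(-s)\le\min(1,G^{-1})\le G^{-\theta},$$

where $G=Z/Z|_{J_\Gamma=0}$ and $\theta=\min(1,n)$.

Fix the other couplings, and let $\mathbb E_\gamma$ denote the standard Gaussian average over $J_\Gamma$. The quantity $G$ is a Gibbs average of $e^{\beta J_\Gamma\cdot\phi_\Gamma}$ at $J_\Gamma=0$. Concavity of $G\mapsto G^\theta$ thus gives $\mathbb E_\gamma G^\theta\ge e^{\theta^2\beta^2|\Gamma|/2}$. Since increasing functions of $G$ are positively correlated,

$${\rm Prob}(\Gamma\text{ is broken})\le\frac{\mathbb E_\gamma G^{n-\theta}}{\mathbb E_\gamma G^n}\le\frac1{\mathbb E_\gamma G^\theta}\le\varepsilon^{|\Gamma|}. \tag{4.5}$$

Let $\mathcal N_j$ be the number of edges in contours of size at least $j$. The number of connected edge sets of a given size through a given edge grows at most exponentially. Summing (4.5) over families of contours, we get for small $\varepsilon$

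$$\ln\mathbb E_\pi e^{\mathcal N_j}\le\sum_{\Gamma\ {\rm connected},\ |\Gamma|\ge j}(e\varepsilon)^{|\Gamma|}\le N(c_d\varepsilon)^j .$$

Now let $J$ have law $\nu$. Choose $\eta,\eta'$ by any rule, possibly random and depending on $J$. Sample the two interiors independently from the corresponding Gibbs measures. By (4.2) and (4.3), this joint law has relative entropy $o(N)$ with respect to the previous one. Inequality (3.1) gives

$$\mathbb E\,\mathcal N_j\le N(c_d\varepsilon)^j+o(N). \tag{4.6}$$

By Appendix A, $P(\cdot\mid J)$ is a Gibbs state, so (4.6) applies to two independent samples from it. By translation invariance, a given edge of $\mathbb Z^d$ belongs to a contour of size at least $j$ with probability at most $(c_d\varepsilon)^j$. All contours are therefore finite. Since $d\ge2$, each is the boundary of a finite set.

If $\sigma_x\sigma'_x\ne\sigma_y\sigma'_y$, some contour encloses $x$ or $y$. A contour enclosing $x$ meets both halves of the first coordinate axis through $x$. If it contains the $j$-th edge on the positive half, it has at least $j$ edges. Hence

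$$\mathbb E\langle\sigma_x\sigma_y\rangle^2=\mathbb E\,\sigma_x\sigma'_x\sigma_y\sigma'_y\ge1-4\sum_{j\ge1}(c_d\varepsilon)^j .$$

This proves (a).

### B. Replica symmetry at low temperatures

We use the familiar exchange of a cluster between two replicas. Fix $J,\eta,\eta'$, and let $e$ be an edge at distance more than $j+2$ from the faces of $\Lambda$. Suppose that $e$ belongs to a contour $\Gamma$ of size less than $j$. Then $\Gamma$ bounds a set $\Omega$ which avoids the faces.

The product $\sigma_x\sigma'_x$ has a constant value $c$ on the outer endpoints of $\Gamma$. Indeed, after reversing its sign on $\Omega$, it is constant on every plaquette containing an edge of $\Gamma$, and these plaquettes form a connected set.

Replace $(\sigma,\sigma')$ by $(c\sigma',c\sigma)$ on $\Omega$. This exchanges $\phi$ and $\phi'$ on all edges that meet $\Omega$. It is an involution which preserves the contours and the joint Gibbs weight, and it reverses the sign of $\phi_e-\phi'_e$. Small contours therefore contribute nothing to $m^\eta_e-m^{\eta'}_e$, and

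$$|m_e^\eta-m_e^{\eta'}|\le2\,{\rm Prob}(e\text{ lies in a contour of size}\ge j\mid J,\eta,\eta').$$

Take $\eta,\eta'$ to be the maximizers in (4.4). By (4.6), the left side of (4.4) is at most $4N(c_d\varepsilon)^j+o(N)$. Since $j$ is arbitrary, (4.4) follows.

### C. The case $n>1$

Let $m=m^{\eta(J)}$ for an arbitrary measurable choice $\eta(J)$. It suffices to prove $\mathbb E|m-\bar m|^2=o(N)$.

*First variation.* Let $w(J)$ be a covariant local smooth field with bounded first derivatives. Set $w_e=0$ when it depends on couplings outside $\mathcal E$. For small $|s|$, the map $J\mapsto J+sw$ is a diffeomorphism. It changes $D(\nu\|\pi_1)$ by

$$s\,\mathbb E(J\cdot w-{\rm div}\,w)-n\,\mathbb E\ln\frac{Z(J+sw)}{Z(J)}+O(s^2N).$$

By (4.2), this change is at least $-o(N)$, and its first term equals $sn\beta\,\mathbb E\,\bar m\cdot w$. Convexity of $\ln Z_\eta$, together with (4.3), gives

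$$\mathbb E\ln[Z(J+sw)/Z(J)]\ge s\beta\,\mathbb E\,m\cdot w-o(N).$$

Using both signs of $s$, we find

$$\mathbb E\,(m-\bar m)\cdot w=o(N). \tag{4.7}$$

This applies to $w=J$ and, by approximation in $L^2$, to $w=\bar m$. It also holds with $m$ replaced by the average $m^{\rm f}$ of $\phi$ under free boundary conditions. In particular,

$$\mathbb E|m-\bar m|^2=\mathbb E|m|^2-\mathbb E|\bar m|^2+o(N), \tag{4.8}$$

and likewise for $m^{\rm f}$.

Now use (4.2) with $f=m^{\rm f}_e$, for which $\partial_ef=\beta(1-f^2)$. This gives

$$\mathbb E\,J\cdot m^{\rm f}=\beta(|\mathcal E|-\mathbb E|m^{\rm f}|^2)+n\beta\,\mathbb E\,\bar m\cdot m^{\rm f}.$$

By (4.7) and (4.8) for $m^{\rm f}$, it follows that

$$\mathbb E\,J\cdot\bar m\le\beta\left[|\mathcal E|+(n-1)\mathbb E|\bar m|^2\right]+o(N). \tag{4.9}$$

*A bound in the opposite direction.* Put $K_\eta=n\beta^2[\,|\mathcal E|+(n-1)|m^\eta|^2]$, and let $g$ be a standard Gaussian vector. We claim that for $n\ge1$,

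$$\mathbb E_g\,Z_\eta(J+\sqrt s\,g)^n\ge Z_\eta(J)^n\,e^{sK_\eta/2}. \tag{4.10}$$

To prove this, write $\phi=m^\eta+\tilde\phi$, and let $\langle\cdot\rangle_\eta$ be the Gibbs average with boundary condition $\eta$. Shifting $g$ by $n\beta\sqrt s\,m^\eta$, we see that the left side divided by $Z_\eta(J)^n$ equals

$$e^{n^2\beta^2s|m^\eta|^2/2}\;\mathbb E_g\left\langle e^{\beta\sqrt s\,g\cdot\tilde\phi+n\beta^2s\,m^\eta\cdot\tilde\phi}\right\rangle_\eta^{\,n}.$$

Apply Jensen's inequality first to the $n$-th power and then, after the Gaussian integration, to the exponential. The last expectation is at least $\exp[n\beta^2s(|\mathcal E|-|m^\eta|^2)/2]$. This proves (4.10).

For $0<s<1$, integrate (4.10) against $\gamma_{1-s}$ and sum over $\eta$. Since $\sum_\eta Z_\eta^n\le Z^n$,

$$\mathbb E_{\pi_1}\Big[\frac{\gamma_{1-s}}{\gamma_1}\sum_\eta(Z_\eta/Z)^ne^{sK_\eta/2}\Big]\le1 .$$

Keep only the term $\eta(J)$, and apply (3.1), (4.2) and (4.3). We get

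$$s\,\mathbb EK_{\eta(J)}\le|\mathcal E|\ln(1-s)+\frac{s}{1-s}\,\mathbb E|J|^2+o(N).$$

By (4.2), $\mathbb E|J|^2-|\mathcal E|=n\beta\,\mathbb E\,J\cdot\bar m$. Letting $s\to0$ after $\ell\to\infty$ therefore gives

$$\beta\left[|\mathcal E|+(n-1)\mathbb E|m|^2\right]\le\mathbb E\,J\cdot\bar m+o(N). \tag{4.11}$$

For $n>1$, inequalities (4.9) and (4.11) imply $\mathbb E|m|^2\le\mathbb E|\bar m|^2+o(N)$. Equation (4.8) completes the proof of Theorem 2. ∎

## V. Stationary dynamics

In this section each finite system is started from a translation-invariant stationary law. The frozen variables, if present, have uniformly bounded second moments.

### A. The fluctuation-dissipation relation

We return to the general model of section II. Fix a level $1\le i\le k$ and measure time in units of $\tau_i$. Let $A$ be a bounded continuous local function of any of the variables, including the spins. Let $B$ be a bounded local $C^3$ function of $X^i$, with bounded derivatives up to third order.

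Replace $H$ by $H-\lambda B$ during $[0,t_1]$. For $t_1\le t_2<t_3$, define

$$\bar A=\int_{t_2}^{t_3}A(t)\,dt,\qquad \chi=\frac{\partial}{\partial\lambda}\mathbb E_\lambda\bar A\,\Big|_{\lambda=0}.$$

**Theorem 3.** *In the adiabatic limit (2.5), in every dimension and at all positive temperatures,*

$$\chi-\frac1{T_i}\,\mathbb E\,\bar A\,[B(t_1)-B(0)]\longrightarrow0. \tag{5.1}$$

This is the integrated form of $T_iG(t,t')=\partial_{t'}\mathbb E\,A(t)B(t')$, where $G$ is the response function.

We do not assume that the slow variables converge to a Markov process. Instead, we show that they have the same drift forward and backward in time. The use of entropy to control time reversal goes back to Föllmer and to Föllmer and Wakolbinger [16].

We use $X,V,T,\Phi$ as in section III B. Let $b(t)=-\nabla^iH$ now denote the instantaneous force, and let $a_x(t)$ be the translates of $A(t)$. The following lemma is proved in Appendix B.

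**Lemma 2.** *Along a subsequence, $(X,V,W,\int b,\int a)$ converges in law. In the limit $V$ is constant, and the integrals have derivatives $b(t),a(t)$ which are continuous in mean square. The process $(X,V,b,a)$ is stationary in space and time, and the fields $a$ and $b+v_iX$ are bounded. Moreover,*

$$dX=b\,dt+\sqrt{2T}\,dW, \tag{5.2}$$

*where $W$ is a Brownian motion for the joint filtration $\mathcal G_t$. For each $t$ the following hold.*

*(i) Almost surely, (3.7) holds at $(u,y)=(X_\Lambda(t),V_\Lambda)$, with $b^\Lambda$ replaced by $b_\Lambda(t)$.*

*(ii) There is a discrete random variable $\iota(t)$ whose entropy given $(X_\Lambda(t),V_\Lambda)$ is $o(N)$, such that $a_\Lambda(t)$ and $b_\Lambda(t)$ are functions of $(X_\Lambda(t),V_\Lambda,\iota(t))$ up to errors of mean square $o(N)$.*

Part (ii) says that the memory carried by the faster levels has zero entropy per site.

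*Proof of Theorem 3.* By Girsanov's formula,

$$\chi=\frac{\mathbb E\,\bar A\mathcal M}{2T},\qquad \mathcal M=B(t_1)-B(0)-\int_0^{t_1}(T\nabla^2B+b\cdot\nabla B)\,dt. \tag{5.3}$$

The variable $\mathcal M$ is bounded in $L^2$, so both terms of (5.1) pass to the limit of Lemma 2. It remains to show that in this limit, for each $t\ge t_1$,

$$\mathbb E\,a_0(t)\,\{\mathcal M-2[B(t_1)-B(0)]\}=0. \tag{5.4}$$

*Step 1: the work of the force.* Define the backward residual $\zeta=X(0)-X(s)-s\,b(s)$. We claim that

$$\mathbb E\,b_0(s)\cdot\zeta_0=o(s)\qquad(s\to0). \tag{5.5}$$

Take $W(0)=0$. In mean square per site,

$$X(s)=X(0)+s\,b(0)+\sqrt{2T}\,W(s)+o(s).$$

Fix $|\kappa|<1$ and put $s'=(1+\kappa)^2s$. The variables $W(s')$ and $(1+\kappa)W(s)$ have the same law, and both are independent of $\mathcal G_0$. On an extended probability space we can therefore construct $X'$ such that, within $\Lambda$,

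$$\big(X',V,X(0),b(0),(1+\kappa)W(s)\big)\overset{\rm law}{=}\big(X(s'),V,X(0),b(0),W(s')\big).$$

Then $\mathbb E\Phi(X',V)=\mathbb E\Phi(X(s),V)$. Also, in mean square per site and uniformly in $\ell$,

$$X'-X(s)=-\kappa\zeta+\kappa^2s\,b(0)+o(s).$$

Use Lemma 2(i) at time $s$ with $u'=X'$. Take expectations, divide by $N$ and let $\ell\to\infty$. This gives

$$0\le\kappa\,\mathbb E\,b_0(s)\cdot\zeta_0+C\kappa^2s+o(s).$$

Since $\kappa$ may be arbitrarily small and of either sign, (5.5) follows.

By (5.2), $\mathbb E\,b_0(0)\cdot[X_0(s)-X_0(0)]=s\,\mathbb E|b_0|^2+o(s)$. Expanding the squares and using (5.5), we obtain

$$\mathbb E|X_0(s)-X_0(0)-s\,b_0(0)|^2=\mathbb E|\zeta_0|^2+o(s^2). \tag{5.6}$$

*Step 2: forward and backward prediction.* Put $s=t/M$ for an integer $M$. Write $u_j=X_\Lambda(js)$ and

$$\zeta^j=X((j-1)s)-X(js)-s\,b(js).$$

Let $B_y$ be the translates of $B$. Define the bounded covariant fields

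$$\omega^j_x=\mathbf 1_{\{js\le t_1\}}\sum_ya_y(t)\,\nabla_xB_y(X(js)).$$

All differential entropies in this step are also conditioned on $V_\Lambda$. Let $c$ be the logarithm of the normalizing constant of a Gaussian on $\Lambda$ with variance $2Ts$ per coordinate.

Given $\mathcal G_{(j-1)s}$, compare the law of $u_j$ with this Gaussian centred at $u_{j-1}+s\,b((j-1)s)$. By Girsanov's formula, their mean relative entropy is at most

$$\frac1{4T}\int_0^s\mathbb E|b_\Lambda(r)-b_\Lambda(0)|^2\,dr=N\,o(s).$$

Conditioning lowers entropy, so (5.6) gives

$$S(u_j\mid u_0,\dots,u_{j-1})\ge c+\frac{N\,\mathbb E|\zeta_0|^2}{4Ts}-N\,o(s). \tag{5.7}$$

In particular, all entropies here are finite.

In the backward direction, condition also on $\iota(js)$ and $\iota(t)$. By Lemma 2(ii), this lowers the entropy by only $o(N)$. The predictor $u_j+s\,b(js)+s\kappa\omega^j$ is then known up to a mean-square error $o(N)$. Comparison with a Gaussian gives

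$$S(u_{j-1}\mid u_j,\dots,u_M)\le c+\frac{N\,\mathbb E|\zeta^j_0-s\kappa\omega^j_0|^2}{4Ts}+o(N). \tag{5.8}$$

By the chain rule and $S(u_0)=S(u_M)$, the left sides of (5.7) and (5.8) have the same sum over $j$. Divide by $N$ and let $\ell\to\infty$. We find

$$2\kappa\sum_j\mathbb E\,\omega^j_0\cdot\zeta^j_0\le Ct\kappa^2+o(1)\qquad(s\to0).$$

Since $\kappa$ is arbitrary, the sum tends to zero. By translation invariance, it equals

$$\mathbb E\,a_0(t)\sum_{js\le t_1}\nabla B(X(js))\cdot\zeta^j .$$

Finally, expand $B(X((j-1)s))$ to second order around $X(js)$. The quadratic variation in (5.2) shows that the inner sum converges in $L^1$ to

$$B(0)-B(t_1)-\int_0^{t_1}(T\nabla^2B+b\cdot\nabla B)\,dt=\mathcal M-2[B(t_1)-B(0)].$$

This proves (5.4). ∎

### B. Short and very long observation times

Consider again the model (4.1), with time in the original units. Let $\mathcal C(t)=\mathbb E\,\sigma_0(0)\sigma_0(t)$.

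**Theorem 4.** *Let $L\to\infty$ and $\tau_J\to\infty$, at any relative speed.*

*(a) Under the conditions of Theorem 2(a), $\liminf\mathcal C(t)\ge1-C_d\varepsilon$ for every fixed $t$.*

*(b) In every dimension and at all positive temperatures, if $t/\tau_J\to\infty$, then*

$$\frac1{t^2}\int_0^t\!\!\int_0^t\mathcal C(|s-s'|)\,ds\,ds'\longrightarrow0. \tag{5.9}$$

*Proof.* (a) Centre $\Lambda$ at the origin. Using the same clocks and random numbers, run a second dynamics in which the couplings and the spins on the faces of $\Lambda$ stay frozen. The two spins at the origin can differ at time $t$ in only two ways. One is a chain of successive updates from the boundary, whose probability vanishes as $\ell\to\infty$. The other is an update affected by the motion of the couplings, whose probability vanishes as $\tau_J\to\infty$ at fixed $\ell$.

Pass to a limit state $P$ by Lemma 1. Under $P$, the frozen dynamics starts from its reversible Gibbs measure, so its autocorrelation is at least $\mathbb E\langle\sigma_0\rangle_\eta^2$. For $y\notin\Lambda$ we have $\langle\sigma_0\sigma_y\rangle=\langle\langle\sigma_0\rangle_\eta\,\sigma_y\rangle$. Hence $\mathbb E\langle\sigma_0\rangle_\eta^2\ge\mathbb E\langle\sigma_0\sigma_y\rangle^2$, and Theorem 2(a) applies.

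(b) In Lemma 1, append the labels $Y_x=t^{-1}\int_0^t\sigma_x(s)\,ds$. Along a subsequence, the left side of (5.9) converges to $\mathbb E\,\sigma_0Y_0$ in a limit state. By Theorem 1, the law of $(\sigma,J)_\Lambda$ given $Y_\Lambda$ has mean relative entropy $o(N)$ with respect to $\pi_1\pi_0$.

Under $\pi_1\pi_0$ the spins are independent and uniform, by gauge invariance. Thus (3.1) gives

$$\lambda N\,\mathbb E\,\sigma_0Y_0\le o(N)+\lambda^2N/2$$

for every real $\lambda$. It follows that $\mathbb E\,\sigma_0Y_0=0$. ∎

## VI. Summary

For the finite-range systems of section II, the multi-temperature thermodynamics of [1] follows from the equations of motion alone. The time scales need only be well separated from each other, and they need not exceed any equilibration time of the sample. The limiting states minimize $U-\sum_iT_iS_i$, and each slow level obeys the FDR at its own temperature. The essential geometric input is that a surface is negligible compared with a volume. This input is absent in mean-field models.

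Several features of the mean-field solution in [1] persist in the short-range spin glass. For every fixed $n>0$ and $d\ge2$ there is an ordered phase at low temperature. Its link overlap is replica symmetric, and the same is true at all temperatures for $n>1$. The order is seen on the time scale of the spins and averages out for $t\gg\tau_J$.

The method has limits. It gives no rate of convergence in the ratios of time scales. Theorem 3 treats forces on the slow variables, and does not cover a field applied directly to the spins. Theorem 2 leaves open whether replica symmetry can be broken for $n\le1$ outside the low-temperature region, and it says nothing about the quenched model $n=0$.

## Appendix A

In this appendix we start the induction for Theorem 1(a) and prove the "if" part of Theorem 1(b).

*The spins.* We follow Holley [9]. Fix all variables $X^{\ge1}$, and let $\mu$ be the conditional law of the spins. By (2.6), almost surely $\mu(\mathcal L_0f)=0$ for every local spin function $f$. Since all rates are positive, every configuration $s$ in $\Lambda$ has $\mu(s)>0$. Put

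$$p_x(s)=\mu(r_x\mathbf 1_{\{\sigma_\Lambda=s\}}),\qquad d_x^\Lambda=\sum_sp_x(s)\ln\frac{p_x(s)}{p_x(s^x)} .$$

By the log-sum inequality, $d^\Lambda_x$ is nonnegative and increases with $\Lambda$.

Take $f(s)=\ln\mu(s)+H_\Lambda(s)/T_0$. For $x$ outside a boundary layer of fixed width,

$$\ln[p_x(s)/p_x(s^x)]=f(s)-f(s^x).$$

For $x$ in the layer, the two sides differ by at most $C(1+\sum_{y\ {\rm near}\ x}|X_y^{\ge1}|)$. Stationarity therefore gives

$$\mathbb E\sum_{x\in\Lambda}d_x^\Lambda\le C\ell^{d-1}.$$

Monotonicity and translation invariance force every $d_x^\Lambda$ to vanish. Thus $p_x(s)=p_x(s^x)$, which means that $\mu$ is a Gibbs state.

It follows that $P(\sigma_\Lambda\in\cdot\mid X^{\ge1}_\Lambda=z)$ and $\pi_0$ agree once the spins in the boundary layer are given. Their relative entropy is at most the largest value of $-\ln\pi_0(\text{layer configuration})$. Hence

$$\Delta_1(z)\le C\sum_{x\in\Lambda\ {\rm near}\ \partial\Lambda}(1+|z_x|)\le C\ell^{-1/2}(N+|z|^2).$$

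*Minimizers are steady.* Assume (3.6). For $i\ge1$, let $f$ be a test function of $X^{\ge i}$. Let $w$ be the $X^i$-gradient of the sum of the translates of $f$ inside $\Lambda$. For small $|s|$, the map $X^i\mapsto X^i+sw$ is a diffeomorphism at fixed slower variables. It changes $S_i$ by $\mathbb E\ln\det(1+s\nabla w)$ and leaves the other entropies unchanged. The left side of (3.6) therefore changes by

$$-sN\,\mathbb E\mathcal L_if+O(s^2N)+o(N).$$

By (3.3), this change is at least $-o(N)$. Hence $\mathbb E\mathcal L_if=0$.

For $i=0$, write $\mathcal L_0f$ as the finite sum $\sum_y(E_yf-f)$, where $E_y$ is the Gibbs average over $\sigma_y$. Translate one of these terms along a sufficiently sparse sublattice, staying away from the boundary of $\Lambda$. Under $\pi_0$, the translates are bounded, and they are independent and centred given the remaining spins. By (3.6), $\mathbb E\Delta_1=o(N)$. Hoeffding's inequality and (3.1) then show that their sum has $P$-expectation $o(N)$. By translation invariance, each term has expectation zero. ∎

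## Appendix B

In this appendix we prove Lemma 2. We run the stationary processes on the whole time axis.

*The limit process.* The fields $a$ and $b+v_iX$ are bounded, so their time integrals are uniformly Lipschitz. The process $X$ is a stationary Ornstein-Uhlenbeck process plus a bounded, uniformly Lipschitz term. This gives tightness and uniform bounds on all moments of $X$. By (2.5), the slower levels become constant. Equation (5.2) passes to the limit, as does the independence of the Brownian increments from the past.

Define $a(t)$ and $b(t)$ as left derivatives. By stationarity, they exist almost surely at each fixed time. They are continuous in mean square because

$$\mathbb E|a_0(r)-a_0(0)|^2=\mathbb E\int_0^1|a_0(t+r)-a_0(t)|^2dt\to0\qquad(r\to0),$$

and similarly for $b$.

*Part (i).* Write $z=(X_\Lambda(t),V_\Lambda)$ and $\epsilon(z)=C\delta(N+|z|^2)$. Let $\Phi^h$ be the free energy $\Phi_i$ computed from $H_\Lambda+\sum_xh_xA_x$, where $A_x$ runs over the translates of $A$ inside $\Lambda$. Together with (i), we prove that almost surely

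$$\Phi^h(z)\le\Phi(z)+h\cdot a(t)+\epsilon(z)\quad\text{for all }h. \tag{B.1}$$

Fix $u'$ in (3.7), or $h$ in (B.1). Let $F(t)$ be the right side minus the left side. It is affine in $(b(t),a(t))$, with coefficients continuous in $z$.

Let $\psi\in[0,1]$ be a continuous local functional of the trajectory, and append its translates as labels. They add at most $N$ to $|z|^2$, which we absorb in $C$. Apply Lemma 1 on a fixed interval $I$ of slow time. The limit state satisfies (2.6) below level $i$. By (3.4) and (3.5), both inequalities hold for the conditional expectations given $z$ and the labels in $\Lambda$. Therefore

$$\mathbb E\,\psi\int_Iq(z(t))F(t)\,dt\ge0$$

for every continuous, compactly supported $q\ge0$.

Since $\psi$, $I$ and $q$ are arbitrary, $F(t)\ge0$ almost surely for almost every $t$. By stationarity, this holds for each $t$. Taking a countable dense set of $u'$ and $h$ proves (i) and (B.1).

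*Part (ii).* Let $\mathcal K(z)$ be the compact set of vectors that satisfy (B.1) and have components bounded by $\sup|A|$. Differentiating (3.2) in a single variable $h_x$ gives

$$\partial\Phi_{j+1}=\mathbb E_{\pi_j}\partial\Phi_j,\qquad \partial^2\Phi_{j+1}=\mathbb E_{\pi_j}\partial^2\Phi_j-T_j^{-1}{\rm Var}_{\pi_j}(\partial\Phi_j).$$

Hence $|\partial^2\Phi^h/\partial h_x^2|\le C$. For a standard Gaussian vector $g$ and $r>0$, the heat equation then gives $\mathbb E_g\Phi^{-rg}\ge\Phi-Cr^2N$. Taking $h=-rg$ in (B.1), we obtain

$$\mathbb E_g\sup_{a\in\mathcal K(z)}g\cdot a\le\inf_{r>0}\,[CrN+\epsilon(z)/r]\le C\sqrt{N\epsilon(z)} .$$

Sudakov's inequality [17] states that a bounded set $\mathcal K$ can be covered by $\exp[C(\mathbb E\sup_{\mathcal K}g\cdot a)^2/\varrho^2]$ balls of radius $\varrho$. Take $\varrho=\delta^{1/4}\sqrt N$. The logarithm of the number of balls is then at most $C\sqrt\delta\,(N+|z|^2)$.

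Since $\mathcal K$ has a closed graph, the centres can be chosen measurably in $z$. The index of the first ball containing $a(t)$ has conditional entropy $o(N)$. It determines $a_\Lambda(t)$ up to a squared error $\varrho^2+O(\ell^{d-1})=o(N)$.

Before the limit, each component of $b_0+v_iX_0$ is itself a bounded continuous local function, so the same argument applies to it. Let $\iota(t)$ be the resulting finite list of indices. ∎
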